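# A Short Proof, and the Limits, of the PAC Bound for Spectral Norm Regularized Graph Transduction

Claude

*Autonomous unpublished manuscript*

## Abstract

Shivanna et al. [1] learn a graph embedding by minimizing an SVM objective plus a spectral norm penalty, a method called SPORE. Their main theorem bounds its error in terms of the Lovász $\vartheta$ function, without saying which minimizer is used. We prove the bound in a few lines for the minimizer of least Frobenius norm, and hence whenever the predictions are unambiguous. The proof uses neither probability nor $\vartheta$. It shows that the error is exactly zero, because this minimizer predicts $0$ on every unlabelled vertex and the loss in [1] does not charge for that. The two stronger readings of the theorem cannot be proved: it is false for arbitrary minimizers, and false for every algorithm if zero predictions count as errors. A meaningful guarantee survives for kernels fixed before sampling. For these we give a short, self-contained proof of the generalization bound of [1], with a better constant, and recover the claimed rate under a margin condition.

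## 1 Introduction

In graph transduction, a learner sees a graph and the labels of some vertices, and must predict the remaining labels. Let $G=(V,E)$ be a simple graph on $V=[n]$, with labels $\mathbf y\in\{\pm1\}^n$. The labels are revealed on a uniformly random set $S$ of size $m$, where $1\le m\le n/2$, and $\bar S=V\setminus S$. The kernels considered in [1] form the set

$$\mathcal K(G)=\{\mathbf K\succeq0 \;:\; K_{ii}=1 \text{ for all } i,\ \ K_{ij}=0\text{ for distinct non-adjacent }i,j\}.$$

Given such a kernel and $C>0$, the SVM solves

$$\omega_C(\mathbf K,\mathbf y_S)=\max_{\alpha\in[0,C]^S}\ \sum_{i\in S}\alpha_i-\frac12\sum_{i,j\in S}\alpha_i\alpha_jy_iy_jK_{ij}, \tag{1}$$

and predicts $\hat y_i=\sum_{j\in S}K_{ij}\alpha_jy_j$ from a maximizer $\alpha$. SPORE chooses the kernel by solving

$$\min_{\mathbf K\in\mathcal K(G)}g(\mathbf K),\qquad g(\mathbf K)=\omega_C(\mathbf K,\mathbf y_S)+\beta\lambda_1(\mathbf K). \tag{2}$$

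Let $\vartheta$ and $\bar\vartheta$ be the Lovász numbers of $G$ and its complement, and set

$$C=\Big(\frac{\vartheta}{m\sqrt{\bar\vartheta}}\Big)^{1/2},\qquad \beta=\frac{\vartheta}{\bar\vartheta}. \tag{3}$$

The main theorem of [1], Theorem 4 there, asserts that with probability at least $1-\delta$ the predictions of SPORE satisfy

$$er_{\bar S}[\hat{\mathbf y}]:=\frac{|\{i\in\bar S:y_i\hat y_i<0\}|}{n-m}=O\Bigg(\sqrt{\frac{\sqrt{n\vartheta}+\log(1/\delta)}{m}}\Bigg). \tag{4}$$

Two details decide whether this is true. Problem (2) can have many minimizers, and the inequality $y_i\hat y_i<0$, which is the definition of an error in [1], is strict.

**Contributions.**

- We prove (4), for all graphs and labellings, for the least-norm minimizer of (2). This covers every instance in which (2) determines the predictions. The proof also shows that the guarantee is vacuous (Theorem 2).
- We disprove (4) for arbitrary minimizers (Proposition 3), and for every algorithm when zero predictions are errors (Proposition 4).
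- We prove the fixed-kernel bound [1, Theorem 1] at full strength, using a random pairing and one induction (Theorem 1). Under a margin condition, it gives the rate (4) with zero predictions counted as errors (Theorem 5).

**Notations.** We write $\lambda_1$ for the largest eigenvalue, $\mathbf K_{SS}$ for the principal submatrix on $S$, $\oplus$ for a block diagonal sum, and $z_+=\max(z,0)$. The quantity $er^{\le}_{\bar S}$ is defined as in (4), but with $y_i\hat y_i\le0$. Thus $er_{\bar S}\le er^\le_{\bar S}$. Throughout, $0<\delta<1$.

**Related work.** The argument in [1] rests on the transductive Rademacher theory of El-Yaniv and Pechyony [2]. It uses concentration for random permutations, symmetrization with three-valued signs, monotonicity in the law of those signs, and contraction. Two characterizations of $\vartheta$ are then applied. We know of no other proof or correction of (4). Our proof needs none of these tools. Its closest antecedent is the observation of Lanckriet et al. [3] that the training and test blocks of a learned kernel must be tied together by constraints. We show that (2) does not tie them.

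For fixed kernels, Tolstikhin, Blanchard and Kloft [4] reduce to sampling with replacement. This costs a factor $n/(n-m)$, and so misses the constant of [1] when $m=n/2$. Tolstikhin, Zhivotovskiy and Blanchard [5] simplify symmetrization for $m=n/2$, but still use concentration for permutations and a coupling of balanced with independent signs. Our proof of Theorem 1 avoids both by rearranging classical ideas: subsampling with Jensen's inequality as in [5], swapping within pairs in a Vapnik–Chervonenkis double sample [6], the two-point proof of contraction [7, 8], and the martingale method [9].

The link between $\vartheta$ and SVMs is developed in [10], and the existence of consistent orthonormal embeddings is studied in [11]. Our estimate of the SVM objective in Theorem 5 is that of [1, Lemma 3], which we reprove. We do not claim that the resulting rate is optimal; see [12] for the sharp hard-margin rate with independent samples.

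**Preliminaries.** Each $\mathbf K\in\mathcal K(G)$ equals $\mathbf U^\top\mathbf U$, where the columns $\mathbf u_i$ are unit vectors and distinct non-adjacent vertices have orthogonal columns. Such a $\mathbf U$ is an *orthonormal embedding* of $G$. Lovász [13] defines

$$\vartheta=\min_{\mathbf U,\ \|\mathbf c\|=1}\ \max_{i\in V}\ (\mathbf c^\top\mathbf u_i)^{-2}.$$

He shows that $\vartheta$ is at least the independence number and at most the number of cliques needed to cover $V$. In particular, $\vartheta\le n$.

With $\mathbf w=\sum_{i\in S}\alpha_iy_i\mathbf u_i$, the objective in (1) is $\sum_i\alpha_i-\frac12\|\mathbf w\|^2$, and $\hat{\mathbf y}=\mathbf U^\top\mathbf w$. By strict convexity of $\|\mathbf w\|^2$, all maximizers $\alpha$ give the same $\mathbf w$. Any ambiguity in the predictions therefore comes from the choice of $\mathbf K$.

## 2 Generalization Bound for a Fixed Orthonormal Embedding

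We begin with kernels that do not depend on the sample. The following bound is proved from first principles in the supplementary material, Section A.

**Theorem 1** (Generalization bound). *Fix $\mathbf y$, $\mathbf K=\mathbf U^\top\mathbf U\in\mathcal K(G)$ and $B\ge0$ before $S$ is drawn. With probability at least $1-\delta$, every $\hat{\mathbf y}=\mathbf U^\top\mathbf w$ with $\|\mathbf w\|\le B$ satisfies*

$$er^\le_{\bar S}[\hat{\mathbf y}]\le\frac1m\sum_{i\in S}(1-y_i\hat y_i)_++\frac{2B}{\sqrt m}+\sqrt{\frac{2\log(1/\delta)}m}. \tag{5}$$

The SVM solution has $\|\mathbf w\|^2\le\lambda_1(\mathbf K)\|\alpha\|^2\le C^2m\lambda_1(\mathbf K)$. It therefore satisfies (5) with middle term $2C\sqrt{\lambda_1(\mathbf K)}$. This implies [1, Theorem 1], where that term is $2C\sqrt{2\lambda_1(\mathbf K)}$ and the last term is $O(\sqrt{\log(1/\delta)/m})$.

## 3 PAC Analysis of SPORE

### 3.1 The error bound

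The function $g$ is continuous and convex, and $\mathcal K(G)$ is nonempty, compact and convex. Hence (2) has a unique minimizer of least Frobenius norm. Our main result concerns this minimizer and does not use Section 2.

**Theorem 2.** *Let $G$, $\mathbf y$, $S$, $C>0$ and $\beta\ge0$ be arbitrary. The least-norm minimizer of (2) predicts $\hat y_i=0$ for all $i\in\bar S$. Thus $er_{\bar S}[\hat{\mathbf y}]=0$, and (4) holds with probability one. If all minimizers give the same predictions, then all of them have zero error.*

*Proof.* Let $\mathbf K$ be the least-norm minimizer, and put $\mathbf K'=\mathbf K_{SS}\oplus\mathbf I_{\bar S}\in\mathcal K(G)$. Problem (1) involves only $\mathbf K_{SS}$, so $\omega_C(\mathbf K',\mathbf y_S)=\omega_C(\mathbf K,\mathbf y_S)$. As $\mathbf K_{SS}$ has unit diagonal and is a principal submatrix of $\mathbf K$,

$$\lambda_1(\mathbf K')=\lambda_1(\mathbf K_{SS})\le\lambda_1(\mathbf K).$$

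So $\mathbf K'$ is also a minimizer. It arises from $\mathbf K$ by setting entries to zero, so minimality of the norm forces $\mathbf K=\mathbf K'$. Hence $\hat y_i=\sum_{j\in S}K_{ij}\alpha_jy_j=0$ for $i\in\bar S$. $\square$

### 3.2 Limits of the bound

Theorem 2 obtains (4) by abstaining, so it says nothing about learning. One would like the bound to hold for every minimizer, or for a loss that charges abstentions. Neither is possible.

**Proposition 3.** *Let $k\ge243$, and let $G$ be the disjoint union of cliques of sizes $k$ and $3k$. Let all labels be $+1$, let $m=2k$, and take $C,\beta$ from (3). With probability at least $1-14/k$, problem (2) has a minimizer with $er_{\bar S}[\hat{\mathbf y}]\ge1/6$.*

The minimizer is written down in the supplementary material, Section B. For fixed $\delta$, the bound (4) would give error $O(k^{-1/4})$ here. Since the labels are constant, assuming that adjacent vertices have similar labels does not help.

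**Proposition 4.** *Fix $G$, $m$ and any rule, possibly randomized, that computes $\hat{\mathbf y}$ from $(G,S,\mathbf y_S)$. For some labelling, $er^\le_{\bar S}[\hat{\mathbf y}]\ge1/4$ with probability at least $1/3$.*

*Proof.* This is the standard no-free-lunch argument. For uniformly random $\mathbf y$, each hidden label is a fair sign independent of the rule's output, so $\mathbb E\,er^\le_{\bar S}\ge1/2$. The same inequality then holds for some fixed $\mathbf y$. A variable in $[0,1]$ with mean at least $1/2$ is at least $1/4$ with probability at least $1/3$. $\square$

On the complete graph with $m=n/2$, we have $\vartheta=1$, and the right side of (4) is $O(n^{-1/4})$ for fixed $\delta$. So no algorithm satisfies (4) for $er^\le_{\bar S}$. This includes SPORE followed by any rule for breaking ties.

These results expose a gap in [1]. The proof there applies the fixed-kernel bound to a minimizer of (2), which depends on $S$. Separately, it uses $\vartheta\bar\vartheta=n$. That identity holds for vertex-transitive graphs, but in general only $\vartheta\bar\vartheta\ge n$ is true [13].

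### 3.3 A bound that charges abstentions

By Proposition 4, a real guarantee needs an assumption on the labels. A margin condition suffices.

**Theorem 5.** *Fix $\mathbf y$, $C>0$ and $\mathbf K=\mathbf U^\top\mathbf U\in\mathcal K(G)$ before $S$ is drawn. Suppose some unit vector $\mathbf c$ satisfies $y_i\mathbf c^\top\mathbf u_i\ge\vartheta^{-1/2}$ for all $i\in V$. With probability at least $1-\delta$, the predictions of (1) satisfy*

$$er^\le_{\bar S}[\hat{\mathbf y}]\le\frac{\vartheta}{2Cm}+2\sqrt{\frac\vartheta m}+\sqrt{\frac{2\log(1/\delta)}m}. \tag{6}$$

*Such a kernel exists for every $G$ and $\mathbf y$.*

*Proof.* Let $\alpha$ maximize (1), and let $H=\sum_{i\in S}(1-y_i\hat y_i)_+$. The partial derivative of the objective in $\alpha_i$ is $1-y_i\hat y_i$. Optimality on $[0,C]$ therefore gives $\alpha_i(1-y_i\hat y_i)=C(1-y_i\hat y_i)_+$. Summing over $S$ yields $\sum_i\alpha_i-\|\mathbf w\|^2=CH$. The margin condition gives $\sum_i\alpha_i\le\sqrt\vartheta\,\mathbf c^\top\mathbf w\le\sqrt\vartheta\,\|\mathbf w\|$. Hence

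$$\tfrac12\|\mathbf w\|^2+CH\le\sqrt\vartheta\,\|\mathbf w\|-\tfrac12\|\mathbf w\|^2\le\frac\vartheta2 .$$

Thus $\|\mathbf w\|\le\sqrt\vartheta$ and $H\le\vartheta/(2C)$ for every $S$. Theorem 1 with $B=\sqrt\vartheta$ gives (6).

For existence, take $\mathbf U$ and $\mathbf c$ attaining $\vartheta$, and change the sign of $\mathbf u_i$ whenever $y_i\mathbf c^\top\mathbf u_i<0$. This preserves lengths and orthogonality. $\square$

For $C\ge\sqrt{\vartheta/m}$, the bound (6) is $O\big(\sqrt{(\vartheta+\log(1/\delta))/m}\big)$. This is at least as strong as the rate in (4), because $\vartheta\le\sqrt{n\vartheta}$. For the value of $C$ in (3), the first term of (6) is $\frac12(\vartheta\sqrt{\bar\vartheta}/m)^{1/2}$, which gives the rate in (4) whenever $\vartheta\bar\vartheta=O(n)$. The kernel constructed in the proof depends on all the labels. It shows that the margin condition can be met, but a learner cannot compute it from $\mathbf y_S$.

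## 4 Extension to Multiple Graphs

For graphs $G^{(1)},\dots,G^{(M)}$ on $V$, the method MKL-SPORE of [1] minimizes

$$\omega_C\Big(\sum_r\eta_r\mathbf K^{(r)},\mathbf y_S\Big)+\beta\max_r\lambda_1(\mathbf K^{(r)})$$

over $\mathbf K^{(r)}\in\mathcal K(G^{(r)})$ and probability vectors $\eta$. Replacing each $\mathbf K^{(r)}$ by $\mathbf K^{(r)}_{SS}\oplus\mathbf I_{\bar S}$ does not increase this objective. As in Theorem 2, any minimizer with least $\sum_r\|\mathbf K^{(r)}\|_F^2$ predicts zero on $\bar S$, and so satisfies the multiple graph bound [1, Eq. (18)]. The case $M=1$ shows that the limits of Section 3.2 apply here too.

## 5 Conclusion

When the predictions of SPORE are unambiguous, or the least-norm minimizer is chosen, its PAC bound follows from one fact: passing to a principal submatrix cannot increase the largest eigenvalue. The bound fails for arbitrary minimizers, and it does not establish learnability. The fixed-kernel bound of [1] is correct, has an elementary proof, and gives a guarantee in terms of $\vartheta$ under a margin condition. Our statements about SPORE concern exact minimizers. We have not examined the iterative solver or the experiments of [1].

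## References

[1] R. Shivanna, B. Chatterjee, R. Sankaran, C. Bhattacharyya and F. Bach. Spectral norm regularization of orthonormal representations for graph transduction. *NIPS*, 2015.

[2] R. El-Yaniv and D. Pechyony. Transductive Rademacher complexity and its applications. *JAIR*, 35, 2009. arXiv:1401.3441.

[3] G. Lanckriet, N. Cristianini, P. Bartlett, L. El Ghaoui and M. Jordan. Learning the kernel matrix with semidefinite programming. *JMLR*, 5, 2004.

[4] I. Tolstikhin, G. Blanchard and M. Kloft. Localized complexities for transductive learning. *COLT*, 2014. arXiv:1411.7200.

[5] I. Tolstikhin, N. Zhivotovskiy and G. Blanchard. Permutational Rademacher complexity: a new complexity measure for transductive learning. *ALT*, 2015. arXiv:1505.02910.

[6] M. Anthony and P. Bartlett. *Neural Network Learning: Theoretical Foundations*. Cambridge University Press, 1999.

[7] M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

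[8] R. Meir and T. Zhang. Generalization error bounds for Bayesian mixture algorithms. *JMLR*, 4, 2003.

[9] C. McDiarmid. On the method of bounded differences. *Surveys in Combinatorics*, 1989.

[10] V. Jethava, A. Martinsson, C. Bhattacharyya and D. Dubhashi. Lovász $\vartheta$ function, SVMs and finding dense subgraphs. *JMLR*, 14, 2013.

[11] R. Shivanna and C. Bhattacharyya. Learning on graphs using orthonormal representation is statistically consistent. *NIPS*, 2014.

[12] S. Hanneke and A. Kontorovich. Sharp margin-based generalization bounds for realizable SVM. arXiv:2609.17845, 2026.

[13] L. Lovász. On the Shannon capacity of a graph. *IEEE Transactions on Information Theory*, 25, 1979.

# Supplementary Material

## A Proof of the Generalization Bound

All maxima in this section are over the ball of radius $B$, and $\sigma_1,\dots,\sigma_m$ are independent uniform signs. One induction handles both contraction and concentration.

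**Lemma 6.** *Let $\mathbf v_1,\dots,\mathbf v_m$ be unit vectors, and let $\psi:\mathbb R\to[-\frac12,\frac12]$ be 1-Lipschitz. Put $X=\max_{\mathbf w}\sum_k\sigma_k\psi(\mathbf w^\top\mathbf v_k)$. Then for $t\ge0$,*

$$\mathbb E\,e^{tX}\le\exp\big(tB\sqrt m+t^2m/8\big).$$

*Proof.* For $0\le k\le m$, define

$$X_k=\mathbb E\Big[\max_{\mathbf w}\Big\{\sum_{j\le k}\sigma_j\psi(\mathbf w^\top\mathbf v_j)+\sum_{j>k}\sigma_j\mathbf w^\top\mathbf v_j\Big\}\ \Big|\ \sigma_1,\dots,\sigma_k\Big].$$

Then $X_m=X$. Also $X_0=B\,\mathbb E\|\sum_j\sigma_j\mathbf v_j\|\le B\sqrt m$, by Cauchy–Schwarz.

Fix all signs except $\sigma_k$. Let $h(\mathbf w)$ be the sum of the terms with $j\ne k$, and let $l(\mathbf w)=\mathbf w^\top\mathbf v_k$. The Lipschitz property, followed by symmetry in $\mathbf w$ and $\mathbf w'$, gives

$$\begin{aligned}\max(h+\psi\circ l)+\max(h-\psi\circ l)&\le\max_{\mathbf w,\mathbf w'}\big\{h(\mathbf w)+h(\mathbf w')+|l(\mathbf w)-l(\mathbf w')|\big\}\\&=\max(h+l)+\max(h-l).\end{aligned}$$

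Average over $\sigma_{k+1},\dots,\sigma_m$. Given $\sigma_1,\dots,\sigma_{k-1}$, the two values $x_\pm$ of $X_k$ then have mean at most $X_{k-1}$. They differ by at most $1$, since $|\psi|\le\frac12$. Therefore

$$\tfrac12\big(e^{tx_+}+e^{tx_-}\big)\le e^{tX_{k-1}}\cosh(t/2)\le e^{tX_{k-1}+t^2/8}.$$

Take expectations and iterate over $k$. $\square$

*Proof of Theorem 1.* Let $\psi(z)=\min\{1,(1-z)_+\}-\frac12$ and $f_i(\mathbf w)=\psi(y_i\mathbf w^\top\mathbf u_i)$. Put

$$D=\max_{\mathbf w}\Big\{\frac m{n-m}\sum_{i\in\bar S}f_i(\mathbf w)-\sum_{i\in S}f_i(\mathbf w)\Big\},\qquad t=\sqrt{\frac{2\log(1/\delta)}m}.$$

Since $\mathbb 1[z\le0]\le\psi(z)+\frac12\le(1-z)_+$, it suffices to show that $\Pr(D>2B\sqrt m+tm)\le\delta$.

Draw a uniformly random sequence $a_1,b_1,\dots,a_m,b_m$ of distinct vertices, which is possible as $2m\le n$. Take $S=\{a_1,\dots,a_m\}$. Given $S$, each $b_k$ is uniform on $\bar S$, so

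$$D\le\mathbb E[Z\mid S],\qquad\text{where } Z=\max_{\mathbf w}\sum_k\big(f_{b_k}(\mathbf w)-f_{a_k}(\mathbf w)\big).$$

Take the signs independent of the sequence. Exchanging $a_k$ and $b_k$ whenever $\sigma_k=-1$ preserves the law of the sequence. So $Z$ has the same law as $\max\sum_k\sigma_k(f_{b_k}-f_{a_k})$, which is at most $X+X'$ with

$$X=\max\sum_k\sigma_kf_{b_k},\qquad X'=\max\sum_k(-\sigma_k)f_{a_k}.$$

Conditionally on the sequence, Lemma 6 applies to both $X$ and $X'$. Using convexity of the exponential twice,

$$\mathbb E\,e^{tD}\le\mathbb E\,e^{tZ}\le\tfrac12\,\mathbb E\big(e^{2tX}+e^{2tX'}\big)\le\exp\big(2tB\sqrt m+t^2m/2\big).$$

Markov's inequality gives $\Pr(D>2B\sqrt m+tm)\le e^{-t^2m/2}=\delta$. $\square$

## B A SPORE Minimizer with Constant Error

*Proof of Proposition 3.* Call the cliques $P$ and $Q$, with $|P|=k$ and $|Q|=3k$. The independence and clique cover numbers both equal $2$ for $G$, and both equal $3k$ for its complement. Hence $\vartheta=2$ and $\bar\vartheta=3k$. From (3) and $k\ge243$,

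$$\beta=\frac2{3k},\qquad C=(3k^3)^{-1/4}\ge\frac3k .$$

Let $p=|S\cap P|$ and $q=|S\cap Q|=2k-p$. The hypergeometric variable $p$ has mean $k/2$ and variance at most $3k/8$. By Chebyshev's inequality, $k/3\le p\le2k/3$ with probability at least $1-14/k$. Fix such an $S$, and put $\mu=\sqrt{3kq/4}$. Then $\beta=q/(2\mu^2)$, and $k\le\mu\le q$ because $q\ge4k/3$.

*A lower bound on $g$.* Let $\alpha_i=1/p$ on $S\cap P$ and $\alpha_i=1/\mu$ on $S\cap Q$. Both values are at most $3/k$, so $\alpha$ is feasible in (1). Every $\mathbf K\in\mathcal K(G)$ vanishes between $P$ and $Q$, and has entries at most $1$. Thus

$$\alpha^\top\mathbf K_{SS}\,\alpha\le1+\frac q{\mu^2}\lambda_1(\mathbf K)=1+2\beta\lambda_1(\mathbf K).$$

Since $\sum_i\alpha_i=1+q/\mu$, it follows that

$$g(\mathbf K)\ge\frac12+\frac q\mu\qquad\text{for all }\mathbf K\in\mathcal K(G). \tag{7}$$

*A kernel attaining it.* Define $\mathbf s\in\{\pm1\}^P$ to be $+1$ on $P\cap S$ and $-1$ on $P\setminus S$. Let $\rho=(\mu-1)/(q-1)\in[0,1]$. On the blocks $P$, $Q\cap S$ and $Q\setminus S$, set

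$$\mathbf K^\circ=\mathbf s\mathbf s^\top\ \oplus\ \big((1-\rho)\mathbf I+\rho\mathbf 1\mathbf 1^\top\big)\ \oplus\ \mathbf I\ \in\ \mathcal K(G).$$

The middle block has row sums and largest eigenvalue equal to $\mu$. Hence $\lambda_1(\mathbf K^\circ)=\max(k,\mu)=\mu$ and $\mathbf K^\circ_{SS}\,\alpha=\mathbf 1$. The gradient of the concave objective in (1) therefore vanishes at $\alpha$, so $\alpha$ is a maximizer, and

$$g(\mathbf K^\circ)=\frac12\Big(1+\frac q\mu\Big)+\beta\mu=\frac12+\frac q\mu .$$

By (7), $\mathbf K^\circ$ minimizes (2). It predicts $\hat y_i=-1$ for every $i\in P\setminus S$, so $er_{\bar S}[\hat{\mathbf y}]\ge(k-p)/(2k)\ge1/6$. $\square$
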